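# EXISTENCE AND CONVERGENCE WITHOUT COMPACTNESS: A ROBUST MODIFIED NEWTON'S METHOD FOR HOLOMORPHIC FREDHOLM MAPS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust modified Newton's method was designed for singular derivatives, but its Kantorovich-type convergence criteria exclude them. Let $F$ be a bounded holomorphic map from a ball of a complex Hilbert space to another such space, whose derivative is everywhere Fredholm of index zero. Suppose that $\|F(x_0)\|$ is less than the infimum of $\|F\|$ on a smaller concentric sphere surrounding $x_0$. We prove that $F$ has a zero, and that a version of the method with explicit complex parameters converges to a zero from $x_0$. No compactness, properness or bound on the inverse of the derivative is assumed. The error bounds do not depend on the dimension, and convergence is quadratic if the derivative at the limit is invertible. In the worst case over all dimensions, the number of evaluations used to halve the residual is of optimal order, even among randomized algorithms. Examples show that existence can fail over the reals, in $c_0$, and when the Fredholm condition is imposed only at $x_0$.

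*2020 Mathematics Subject Classification*: 65J15, 47J05, 46G20, 65Y20.

*Key words and phrases*: modified Newton's method, semi-local convergence, singular derivative, holomorphic Fredholm map, Łojasiewicz inequality.

## 1. Introduction

Let $X,Y$ be complex Hilbert spaces and let $F:D\subset X\to Y$ be holomorphic. The usual way to solve

$$F(x)=0 \tag{1.1}$$

is Newton's method, $x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)$, which breaks down where $F'$ is singular. To pass such points, Wang and Wu [15] studied, for real functions, the iteration

$$x_{n+1}=x_n-\frac{F(x_n)}{F'(x_n)+\alpha_nF(x_n)} \tag{1.2}$$

with bounded parameters $\alpha_n$. Argyros and George [1] weakened their criteria by using center Lipschitz constants. Both analyses assume $F'(x_0)\ne0$ and keep the iterates where $F'$ does not vanish. They therefore leave out the situation for which (1.2) was introduced.

We treat that situation for holomorphic maps, with complex $\alpha_n$. Write $U(R)=\{x\in X:\|x\|<R\}$. Inner products are linear in the first argument. The following method requires $F'(x_n)$ to be Fredholm of index zero, which is automatic if $\dim X=\dim Y<\infty$.

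**ALGORITHM 1.1.** Given $x_0$ and $L,R,\kappa>0$, put

$$\Phi(x)=\log\|F(x)\|-\kappa\|x\|^2/R^2,\qquad r_n=\|F(x_n)\|.$$

If $r_n=0$, set $x_{n+1}=x_n$. Otherwise choose a unit vector $v_n$ and a number $u_n\ge0$ with

$$F'(x_n)v_n=u_nF(x_n).$$

Thus $v_n/u_n=F'(x_n)^{-1}F(x_n)$ if $F'(x_n)$ is invertible. If it is not, take $u_n=0$ and $v_n\in\ker F'(x_n)$. Set

$$x_{n+1}=x_n-\frac{v_n}{u_n+\alpha_n},$$

where $\alpha_n$ is chosen as follows.

(a) If $u_n\ge8\kappa/R$, take $\alpha_n=L/(r_nu_n)$.

(b) If $u_n<8\kappa/R$, put $h_n=\sqrt\kappa\,r_n/(2LR)$. Among the four numbers $i^{-l}h_n^{-1}-u_n$, $l=0,1,2,3$, take one that minimizes $\Phi(x_{n+1})$.

For $X=Y=\mathbb C$ this is (1.2) with parameter $\alpha_n\bar v_n$.

Our main result, Theorem 2.6, replaces the Kantorovich condition by

$$\|F(x_0)\|<\inf_{\|x\|=R}\|F(x)\|,\qquad \|x_0\|<R. \tag{1.3}$$

If $F$ is bounded on a ball larger than $U(R)$ and $F'$ is Fredholm of index zero throughout $U(R)$, then (1.3) implies that a solution exists and that Algorithm 1.1, with suitable $L$ and $\kappa$, converges to one. In particular, a polynomial map between complex Hilbert spaces is onto if its derivative is everywhere Fredholm of index zero and $\|F(x)\|\to\infty$ as $\|x\|\to\infty$.

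In finite dimensions, existence under (1.3) is classical. In infinite dimensions it follows from degree theory for compact perturbations of the identity [13] and for proper Fredholm maps [7]. The holomorphic fixed point theorem of [6] needs no compactness, but concerns strict self-maps. We know of no earlier result giving existence under (1.3) without properness, and our hypotheses do not imply properness (Example 4.3).

The main step is to show that the boundary condition bounds the number of small singular values of $F'$ at points of small residual, independently of the dimension. This yields a dimension-free Łojasiewicz inequality, which takes the place of compactness. The inequality of [9], by comparison, concerns polynomial systems in finitely many variables.

Earlier global variants of Newton's method include that of Hirsch and Smale [8], for almost all starting points in finite dimensions, and that of Kalantari [10], for polynomials in one variable. Rule (a) is a damping of the type studied in [3]. The quadratic term in $\Phi$ is the familiar device from proofs of the maximum principle. Walks with orthogonal increments, as in Lemma 2.3, are used for real random systems in [12]. The exclusion of bounded analytic curves in Lemma 2.5 is in the spirit of [2].

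Section 2 gives the semi-local analysis, Section 3 a lower bound for all algorithms, and Section 4 the examples.

## 2. Semi-local convergence

For comparison, we recall the classical criterion.

**THEOREM 2.1** ([11]). *Let $F'$ be $L$-Lipschitz on an open convex set containing the closed ball of radius $2\eta$ about $x_0$. If $\|F'(x_0)^{-1}\|\le\beta$, $\|F'(x_0)^{-1}F(x_0)\|\le\eta$ and $\beta L\eta\le1/2$, then Newton's method converges to a zero of $F$ in that ball.*

Let $L,R,M>0$ and put

$$H=LR^2/M,\qquad \rho=\sqrt{M/L},\qquad D=U(R+\rho).$$

We use the following *conditions* $(\mathcal C)$.

- $(\mathcal C_1)$ $H\ge1$, $F$ is holomorphic on $D$, and $\|F''(x)\|\le L$ on $D$.
- $(\mathcal C_2)$ $F'(x)$ is Fredholm of index zero for every $x\in U(R)$.
- $(\mathcal C_3)$ $\|F(x)\|\ge M$ whenever $\|x\|=R$.
- $(\mathcal C_4)$ $x_0\in U(R)$, $0<\kappa\le1/128$ and $e^{2\kappa}\|F(x_0)\|<M$.

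The number $H$ plays the part of $\beta L\eta$, but it may be arbitrarily large. If $F$ is bounded and holomorphic on a ball larger than $U(R)$, Cauchy's estimates give $(\mathcal C_1)$ for all large $L$. A suitable $\kappa$ exists whenever $\|F(x_0)\|<M$.

We will repeatedly use one consequence of $(\mathcal C_3)$. A connected subset of $D$ that meets $U(R)$, and on which $\|F\|<M$, lies in $U(R)$.

**LEMMA 2.2.** *Under $(\mathcal C)$, Algorithm 1.1 is well defined. For each $n$, the polygonal path $x_n,x_{n+1},\dots$ lies in $U(R)$, and $\|F\|\le2r_n$ on it. Moreover,*

$$r_n\le\frac{3LR^2}{\kappa\sqrt n},\qquad n\ge1. \tag{2.1}$$

*Proof.* Suppose that $x=x_n\in U(R)$, $\Phi(x)\le\Phi(x_0)$ and $r_n>0$. Drop the index $n$. Then $r\le e^\kappa\|F(x_0)\|<M$, so $\theta:=r/(LR^2)\le1$ and $r/L\le\rho^2$. For $|\zeta|\le\rho$,

$$F(x-\zeta v)=(1-u\zeta)F(x)+E(\zeta),\qquad \|E(\zeta)\|\le L|\zeta|^2/2, \tag{2.2}$$

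with $E$ holomorphic. We claim that

$$\|F\|\le(1+\kappa)r\ \text{ on }[x,x_{n+1}],\qquad \Phi(x_{n+1})\le\Phi(x)-\kappa^2\theta^2/16. \tag{2.3}$$

In case (a), the number $\zeta=1/(u+\alpha)$ is at most each of $1/u$, $ru/L$ and $\frac12\sqrt{r/L}$. By (2.2),

$$\|F(x-tv)\|\le(1-ut/2)r\qquad(0\le t\le\zeta).$$

Since $\|x_{n+1}\|^2\ge\|x\|^2-2R\zeta$ and $u\ge8\kappa/R$,

$$\Phi(x)-\Phi(x_{n+1})\ge\frac{u\zeta}2-\frac{2\kappa\zeta}R\ge\frac{u\zeta}4=\frac1{4(1+L/(ru^2))}\ge\frac{16\kappa^2\theta}{1+64\kappa^2\theta}.$$

This gives (2.3).

In case (b), the candidates are $x-i^lhv$, where $h=\frac12\sqrt\kappa\,\theta R\le\rho$. We have $uh\le\kappa/2$ and $Lh^2/(2r)\le\kappa/8$, so (2.2) gives the first part of (2.3).

The function $\bar E(\zeta)=\frac14\sum_lE(i^l\zeta)$ vanishes to order at least four at $0$. By the Schwarz lemma,

$$\frac{\|\bar E(h)\|}r\le\frac{Lh^4}{2r\rho^2}\le\frac{L^2h^4}{2r^2}=\frac{\kappa h^2}{8R^2}.$$

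Using $\log t\le(t^2-1)/2$ and $\sum_li^l=0$, we obtain

$$\begin{aligned}
\frac14\sum_l\log\frac{\|F(x-i^lhv)\|}r
&\le\frac{\|\bar E(h)\|}r+\frac12\Big(uh+\frac{Lh^2}{2r}\Big)^2\\
&\le\Big(\frac\kappa8+64\kappa^2+\frac\kappa{16}\Big)\frac{h^2}{R^2}\le\frac{3\kappa h^2}{4R^2}.
\end{aligned}$$

The mean of $\|x-i^lhv\|^2$ is $\|x\|^2+h^2$. Hence one candidate decreases $\Phi$ by at least $\kappa h^2/(4R^2)=\kappa^2\theta^2/16$, and (2.3) follows.

As $(1+\kappa)r<M$, the segment $[x,x_{n+1}]$ lies in $U(R)$, and the induction continues.

Put $\phi_n=\Phi(x_n)$, so that $e^{\phi_n}\le r_n\le e^{\kappa+\phi_n}$. On every segment with index at least $n$ we have $\|F\|\le e^{2\kappa+\phi_n}\le2r_n$. Finally, as long as the residuals are nonzero, (2.3) gives

$$e^{-2\phi_{n+1}}\ge e^{-2\phi_n}\big(1+2(\phi_n-\phi_{n+1})\big)\ge e^{-2\phi_n}+\frac{\kappa^2}{8L^2R^4}.$$

Summing and using $\sqrt8\,e^\kappa<3$ proves (2.1). ∎

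Lemma 2.2 does not yet give a solution, since the iterates need not have a convergent subsequence a priori. To prove that they converge, we use three standard facts from finite-dimensional complex analysis (see [5]).

**(A1)** Let $T$ be a holomorphic square-matrix-valued function on an open subset of $\mathbb C^p$. The set $\{\dim\ker T\ge q\}$ is analytic and has dimension at least $p-q^2$ at each of its points. This holds because the matrices of corank at least $q$ form a variety of pure codimension $q^2$. Each further holomorphic equation lowers the local dimension by at most one.

**(A2)** A compact analytic subset of an open set in $\mathbb C^p$ is finite. Through a non-isolated point of an analytic set there passes a nonconstant holomorphic disc contained in the set.

**(A3)** Let $g$ be a $\mathbb C^k$-valued holomorphic map near a closed ball in $\mathbb C^k$, with $\|g\|>b$ on its boundary. Then all $y$ with $\|y\|<b$ have the same finite number of preimages in the ball, counted with multiplicity. The symmetric polynomials in any one coordinate of these preimages are holomorphic in $y$. The number of zeros is unchanged by a holomorphic perturbation that is smaller than $\|g\|$ on the boundary.

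In the next three lemmas we replace $F(x)$ by $F(Rx)/M$ when convenient. Then $R=M=1$ and $L=H$, and we call $F$ *normalized*. Put $N=\lceil16H^2\rceil$.

**LEMMA 2.3.** *Assume $(\mathcal C_1)$–$(\mathcal C_3)$. Let $z\in U(R)$ and $\|F(z)\|\le M/4$. Every subspace on which $\|F'(z)v\|\le M\|v\|/(4R)$ has dimension less than $3^{2^N}$.*

*Proof.* Normalize $F$. Define $q_0=1$ and $q_{j+1}=q_j^2+3$. By induction, $q_j\le3^{2^j}-2$. Suppose that the inequality holds on a subspace of dimension $q_N$, with orthogonal projection $P$. Put

$$G(x)=F(x)-F'(z)P(x-z).$$

Then $G'$ is Fredholm of index zero on $U(1)$, $\|G''\|\le H$, and $\|G\|\ge1/2$ on the unit sphere. Also $\|G(z)\|\le1/4$ and $\dim\ker G'(z)\ge q_N$.

Let $h=N^{-1/2}\le1/(4H)$. Starting from $z_0=z$, we construct $z_0,\dots,z_N\in U(1)$ such that

$$\dim\ker G'(z_j)\ge q_{N-j},\qquad \|z_j\|^2\ge jh^2,\qquad \|G(z_j)\|^2\le\frac1{16}+\frac{jH^2h^4}4. \tag{2.4}$$

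For $j=N$ this gives $\|z_N\|\ge1$, a contradiction.

Suppose that $z_j$ has been found and $j<N$. Put $q=q_{N-j-1}$, and choose a subspace $V\subset\ker G'(z_j)$ of dimension $q^2+3$. For $w\in V$ with $\|w\|\le h$,

$$\|G(z_j+w)-G(z_j)\|\le Hh^2/2\le1/32. \tag{2.5}$$

By (2.4), $\|G(z_j)\|^2\le1/16+1/64<1/9$. So $\|G(z_j+w)\|<1/2$ for all these $w$, and therefore $z_j+w\in U(1)$.

In the open set $\{w\in V:\|z_j+w\|<1\}$, let $A$ be defined by

$$\dim\ker G'(z_j+w)\ge q,\qquad\langle w,z_j\rangle=0,\qquad\langle G(z_j+w)-G(z_j),G(z_j)\rangle=0.$$

Near any $w_0$, write $G'(z_j+w)$ in block form, using the kernel and range of $G'(z_j+w_0)$ and their orthogonal complements. The block mapping the complement of the kernel to the range remains invertible. Its Schur complement is a holomorphic matrix function whose kernel has the same dimension as that of $G'(z_j+w)$. This matrix is square because the index is zero.

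By (A1), $A$ is analytic and has dimension at least one at each of its points. It contains $0$. By (A2), it must meet the sphere $\|w\|=h$. Take $w$ in this intersection and put $z_{j+1}=z_j+w$. The two orthogonality relations and (2.5) give (2.4) for $j+1$. ∎

Near each point of small residual, the equation can now be reduced to one in boundedly many unknowns, on a ball of fixed size.

**LEMMA 2.4.** *Let $F$ be normalized and satisfy $(\mathcal C_1)$–$(\mathcal C_3)$. Let $z\in U(1)$, $\|F(z)\|\le1/4$ and $\delta=1/(8H)$. There are subspaces $V\subset X$ and $W\subset Y$ of the same dimension $k<3^{2^N}$, and holomorphic maps $\varphi:B\to D$ and $g:B\to W$ on $B=\{\xi\in V:\|\xi\|<\delta/2\}$, such that*

$$\varphi(0)=z,\qquad\|\varphi(\xi)-z\|\ge\|\xi\|,\qquad F(\varphi(\xi))=F(z)+g(\xi),\qquad\|g(\xi)\|\le1. \tag{2.6}$$

*If $\|x-z\|<\delta/2$, $\xi=P_V(x-z)$ and $\Delta=\|F(x)-F(z)\|$, then*

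$$\|g(\xi)\|\le4\Delta,\qquad\|x-z\|\le2\|\xi\|+8\Delta. \tag{2.7}$$

*Proof.* Let $J=F'(z)$, and let $V$ be the spectral subspace of $J^*J$ for $[0,1/16]$. Lemma 2.3 bounds its dimension. Put $W=(JV^\perp)^\perp$. Then $JV\subset W$, and $J_1=J|_{V^\perp}$ is an isomorphism onto $W^\perp$ with $\|J_1^{-1}\|\le4$. Since the index is zero, $\dim W=\dim V$.

On the ball $\|x-z\|<\delta$ define

$$\Theta(x)=P_V(x-z)+J_1^{-1}P_{W^\perp}(F(x)-F(z)).$$

We have $\Theta(z)=0$, $\Theta'(z)=I$ and $\|\Theta'-I\|\le4H\delta=1/2$. Hence

$$\|x-x'\|\le2\|\Theta(x)-\Theta(x')\|,$$

and $\Theta$ has a holomorphic inverse on $U(\delta/2)$. Let $\varphi$ be the restriction of this inverse to $B$. Then $P_V(\varphi(\xi)-z)=\xi$, and $g(\xi):=F(\varphi(\xi))-F(z)$ lies in $W$. On the same ball,

$$\|P_WF'(x)\|\le1/4+H\delta=3/8.$$

This proves (2.6).

For $x$ and $\xi$ as in the statement, $\|\Theta(x)-\xi\|\le4\Delta$. This gives the second inequality in (2.7), and also $\|x-\varphi(\xi)\|\le8\Delta$. Consequently $\|g(\xi)\|\le\Delta+\frac38\cdot8\Delta=4\Delta$. ∎

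Call a connected subset of $\{x\in U(R):\|F(x)\|\le\varepsilon M\}$ an *$\varepsilon$-set* of $F$.

**LEMMA 2.5.** *For each $H\ge1$ there are $C>0$ and an integer $d\ge1$, depending only on $H$, with the following property. If $F$ satisfies $(\mathcal C_1)$–$(\mathcal C_3)$, then for every $\varepsilon>0$, every $\varepsilon$-set of $F$ has diameter at most $CR\varepsilon^{1/d}$.*

*Proof.* We consider normalized maps with the given $H$, on arbitrary Hilbert spaces.

*Step 1: limits of reduced maps.* Let $F_j$ be such maps, and let $\|z_j\|<1$ and $\|F_j(z_j)\|\to0$. Lemma 2.4 provides $V_j,W_j,\varphi_j,g_j$. After passing to a subsequence, the dimension $k$ is constant. Identify $V_j$ and $W_j$ isometrically with $\mathbb C^k$. By Montel's theorem, we may assume that $g_j\to g$ locally uniformly on $B$. Clearly $g(0)=0$.

Suppose that this zero of $g$ is not isolated. By (A2), there is a nonconstant map $\gamma$ into $B$, holomorphic near the closed unit disc, with $\gamma(0)=0$ and $g\circ\gamma=0$. Put $\psi_j=\varphi_j\circ\gamma$. By (2.6), $F_j\circ\psi_j\to0$ uniformly on the closed disc. For large $j$, the image of that disc is therefore an $\varepsilon_j'$-set containing $z_j$, with $\varepsilon_j'\to0$.

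Write $\mathrm{Av}$ for the mean over the unit circle. The mean value property and (2.6) give

$$\mathrm{Av}\|\psi_j\|^2-\|z_j\|^2=\mathrm{Av}\|\psi_j-z_j\|^2\ge c:=\mathrm{Av}\|\gamma\|^2>0. \tag{2.8}$$

*Step 2: the diameters of $\varepsilon$-sets tend to zero uniformly as $\varepsilon\to0$.* Otherwise there is $a\in(0,\delta/2)$ such that, for every $\varepsilon>0$, some map has an $\varepsilon$-set of diameter greater than $2a$. Let $m(\varepsilon)\le1$ be the supremum of $\|z\|^2$ over all points of all such sets, for all maps under consideration. This function is nondecreasing. Let $m_*$ be its limit at $0$.

Choose $\varepsilon_j\to0$, maps $F_j$, $\varepsilon_j$-sets $S_j$ of diameter greater than $2a$, and points $z_j\in S_j$ with $\|z_j\|^2\to m_*$. Apply Step 1.

For each $t\in(0,a]$, the connected set $S_j$ contains a point at distance $t$ from $z_j$. By (2.7), its projection $\xi_j$ satisfies

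$$t/2-8\varepsilon_j\le\|\xi_j\|\le t,\qquad\|g_j(\xi_j)\|\le8\varepsilon_j.$$

Thus $g$ has a zero of norm between $t/2$ and $t$ for every such $t$. Its zero at $0$ is not isolated.

The union of $S_j$ and the image of $\psi_j$ is connected and has diameter greater than $2a$. By (2.8),

$$m(\max\{\varepsilon_j,\varepsilon_j'\})\ge\|z_j\|^2+c.$$

In the limit, $m_*\ge m_*+c$, which is impossible.

*Step 3: the power bound.* If the lemma fails, there are maps $F_j$ and $\varepsilon_j$-sets $S_j$ with

$$\operatorname{diam}S_j>j\,\varepsilon_j^{1/j}. \tag{2.9}$$

Since the diameters are at most $2$, we have $\varepsilon_j\to0$. By Step 2, $\operatorname{diam}S_j\to0$. Pick $z_j\in S_j$ and apply Step 1, keeping the original indices along the subsequence.

If $k=0$, then (2.7) gives $\operatorname{diam}S_j\le32\varepsilon_j$, contrary to (2.9). So let $k\ge1$. The zero of $g$ at $0$ is isolated, since otherwise (2.8) would contradict Step 2. Let $d$ be its multiplicity. Choose $t<\delta/2$ such that $g$ has no other zero in $\|\xi\|\le t$, and put $2b=\min_{\|\xi\|=t}\|g(\xi)\|$.

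For large $j$, (A3) shows that each $y$ with $\|y\|<b$ has $d$ preimages under $g_j$ in this ball. Fix a coordinate index $s$. Let $p_j(\lambda,y)$ be the monic polynomial in $\lambda$ whose roots are the $s$th coordinates of these preimages. It is holomorphic in $y$, and is bounded by $(2t)^d$ for $|\lambda|\le t$.

For $x\in S_j$ and large $j$, the vector $\xi=P_{V_j}(x-z_j)$ satisfies $\|\xi\|<t$ and $\|g_j(\xi)\|\le8\varepsilon_j<b$. Since $p_j(\xi^s,g_j(\xi))=0$, the Schwarz lemma gives

$$|p_j(\xi^s,0)|\le16(2t)^d\varepsilon_j/b.$$

So $\xi^s$ lies in one of $d$ discs of radius $C_1\varepsilon_j^{1/d}$, centered at the roots of $p_j(\cdot,0)$. Here $C_1$ is independent of $j$. As $x$ ranges over $S_j$, the numbers $\xi^s$ form a connected set containing $0$. Hence $|\xi^s|\le2dC_1\varepsilon_j^{1/d}$.

Applying this to every coordinate and using (2.7), we get $\operatorname{diam}S_j\le C_2\varepsilon_j^{1/d}$, with $C_2$ independent of $j$. This contradicts (2.9) for large $j$. ∎

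We can now prove the semi-local convergence theorem.

**THEOREM 2.6.** *Suppose that conditions $(\mathcal C)$ hold. Then the sequence generated by Algorithm 1.1 is well defined, stays in $U(R)$, and converges in norm to an isolated solution $x^*\in U(R)$ of (1.1). It satisfies*

$$\|F(x_n)\|\le\frac{3LR^2}{\kappa\sqrt n}\quad(n\ge1),\qquad\|x_n-x^*\|\le CR\Big(\frac{2\|F(x_n)\|}M\Big)^{1/d}\quad(n\ge0), \tag{2.10}$$

*where $C$ and $d$ depend only on $H$. If $F'(x^*)$ is invertible, then the parameters $\alpha_n$ are bounded and $\|x_{n+1}-x^*\|=O(\|x_n-x^*\|^2)$.*

*Proof.* By Lemma 2.2, $r_n\to0$, and the path $x_n,x_{n+1},\dots$ is a $(2r_n/M)$-set. Lemma 2.5 shows that $\{x_n\}$ is a Cauchy sequence and gives (2.10). The limit is a zero of $F$, and it lies in $U(R)$ by $(\mathcal C_3)$.

Apply Lemma 2.4 at this zero, after normalization. If it were not isolated, (2.7) would show that $0$ is a non-isolated zero of $g$. By (A2) and (2.6), $F$ would then vanish on a connected set of positive diameter. This contradicts Lemma 2.5.

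Finally, let $F'(x^*)$ be invertible. We may assume that all $r_n$ are nonzero. For some $\beta$ and all large $n$ we have $\|F'(x_n)^{-1}\|\le\beta$. Thus $u_n\ge1/(\beta r_n)\to\infty$, so rule (a) applies and $\alpha_n\le\beta L$. The distance between $x_{n+1}$ and the Newton iterate from $x_n$ is at most

$$\alpha_n/u_n^2\le\beta^3Lr_n^2=O(\|x_n-x^*\|^2).$$

The quadratic convergence of Newton's method completes the proof. ∎

**COROLLARY 2.7.** *Let $X,Y$ be complex Hilbert spaces.*

(a) *Let $F$ be bounded and holomorphic on a ball larger than $U(R)$, and assume $(\mathcal C_2)$. If (1.3) holds for some $x_0$, then $F$ has a zero in $U(R)$.*

(b) *Let $F:X\to Y$ be holomorphic and bounded on bounded sets. If $F'(x)$ is Fredholm of index zero for all $x$, and $\|F(x)\|\to\infty$ as $\|x\|\to\infty$, then $F(X)=Y$.*

(c) *Let $F_t$, $0\le t\le1$, satisfy $(\mathcal C_1)$–$(\mathcal C_3)$ with common constants. Suppose that $t\mapsto F_t$ is continuous in the supremum norm on $U(R)$. If $F_0$ has a zero in $U(R)$, then so does $F_1$.*

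*Proof.* For (a), let $M$ be the infimum in (1.3), and take $L$ large and $\kappa$ small. For (b), apply (a) to $F-y$ with $x_0=0$ and $R$ large. For (c), divide $[0,1]$ so that consecutive maps differ by less than $M$. A zero of one map is then an admissible starting point for the next. ∎

**REMARK 2.8.** (a) The two rules give $|\alpha_n|\le LR/(\kappa r_n)$. The parameters thus have a fixed bound for as long as the residual exceeds a prescribed tolerance, even if the solution is singular.

(b) The constants $C$ and $d$ come from an argument by contradiction, and we have no explicit values for them. We do not claim that Lemma 2.3 is sharp. The map $(x_1^2,\dots,x_k^2)$, with $R=1$, $M=k^{-1/2}$ and $L=2$, shows that the corank can be $H^2/4$.

(c) Theorem 2.6 requires holomorphy, so it does not contain Theorem 2.1. For a complexified real equation, the limit need not be real.

## 3. Optimality of the residual bound

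Suppose that $\|F(x_0)\|=M/3$, and take $\kappa=1/128$. By (2.10), the residual is halved in $O(H^2)$ steps. Each step uses one derivative and at most four new values of $F$. We show that no algorithm improves this order in all dimensions.

The proof combines a chain of hidden directions, as in [4], with a Gaussian perturbation and an information estimate of the kind used in [14]. Lower bounds for Gauss–Newton methods on other classes of systems are given in [16].

**THEOREM 3.1.** *Let $L,R,M>0$ and $k=\lfloor(H/36)^2\rfloor\ge2$. There is a dimension $m$ with the following property. Consider any randomized algorithm that evaluates $(F,F')$ exactly at $k-1$ adaptively chosen points of $\mathbb C^m$ and returns a point $x\in D$. Then there is a quadratic map $F:\mathbb C^m\to\mathbb C^m$ satisfying $(\mathcal C_1)$–$(\mathcal C_3)$, with $\|F(0)\|=M/3$, for which $\|F(x)\|>M/6$ with probability at least $1/2$.*

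*Proof.* By scaling, assume $R=6\sqrt k$ and $M=3\sqrt k$. Then $L\ge3$ and $D\subset U(12\sqrt k)$. Let $m\ge2k$.

*The maps.* Fix a unit vector $b_0$. Let $b_1,\dots,b_k$ be a uniformly random orthonormal system in $b_0^\perp$, and put $b_{k+1}=b_0$. Define

$$S(x,y)=-\sum_{j=0}^k\langle x,b_j\rangle\langle y,b_j\rangle b_{j+1}.$$

Give the space of symmetric bilinear maps $\mathbb C^m\times\mathbb C^m\to\mathbb C^m$ its Hilbert–Schmidt norm. Let $G$ be an independent standard complex Gaussian element of this space. With $\tau=1/(8000k)$, set

$$T=S+\tau m^{-1/2}G,\qquad F(x)=\sqrt k\,b_0+x-\langle x,b_0\rangle b_0+T(x,x).$$

Let $F_0$ be the same map with $G=0$. Write $x=\sum_{j=0}^ka_jb_j+x^\perp$. Then

$$F_0(x)=(\sqrt k-a_k^2)b_0+\sum_{j=1}^k(a_j-a_{j-1}^2)b_j+x^\perp,\qquad\|F_0''\|\le2.$$

For $A^2=\sum|a_j|^2$, the triangle and Cauchy–Schwarz inequalities give

$$A^2\le\sqrt k\,A+\sqrt k+\sqrt{k+1}\,\|F_0(x)\|.$$

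If $\|F_0(x)\|\le4\sqrt k$, it follows that $A\le3.2\sqrt k$ and $\|x^\perp\|\le4\sqrt k$, so $\|x\|<R$. Thus $\|F_0\|>4\sqrt k$ on the sphere of radius $R$.

For unit vectors $x,y,w$, the variable $\langle G(x,y),w\rangle$ is complex Gaussian with variance at most one. The unit sphere has a $1/6$-net with at most $13^{2m}$ points. Hence the operator norm of $G$ is at most $8\sqrt m$, except with probability at most $13^{6m}e^{-16m}$, which tends to zero.

When this norm bound holds, $\|F''\|\le3$ and $\|F-F_0\|\le0.144$ on $D$. So $F$ satisfies $(\mathcal C_1)$–$(\mathcal C_3)$, and

$$x\in D,\quad|\langle x,b_k\rangle|\le1/2\quad\Longrightarrow\quad\|F(x)\|>\sqrt k/2=M/6. \tag{3.1}$$

*The information obtained.* Fix the random seed of the algorithm. The answer at $z$ is determined by $T(z,\cdot)$, and we may reveal this entire linear map. By linearity, we may then assume that the queries $z_1,\dots,z_{k-1}$ are orthonormal.

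Let $\mathcal N_s$ be the space of symmetric bilinear maps that vanish when one argument is among $z_1,\dots,z_s$. Let $\Pi_s$ be the orthogonal projection onto $\mathcal N_{s-1}\ominus\mathcal N_s$. The new information in answer $s$ is $\Pi_sT$. In an orthonormal basis extending the queries, one sees that

$$\|\Pi_sT'\|^2\le2\|T'(z_s,\cdot)\|_{\mathrm{HS}}^2$$

for every symmetric $T'$. Orthogonal components of a Gaussian vector are independent. By induction, given $b=(b_j)$ and the earlier answers, $\Pi_sT$ is therefore Gaussian with mean $\Pi_sS$ and covariance $(\tau^2/m)I$ on the range of $\Pi_s$.

Let $\mathbb P$ be the joint law of $b$ and the answers. Define $\mathbb P_0$ in the same way, but give answer $s$ the mean $\Pi_sS_s$, where $S_s$ contains only the terms $j<s$ of $S$. Let $K_s$ be the relative entropy of $\mathbb P$ with respect to $\mathbb P_0$, restricted to $b$ and the first $s$ answers. Then $K_0=0$, and the chain rule gives

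$$K_s\le K_{s-1}+\frac{2m}{\tau^2}\sum_{j=s}^k\mathbb E|\langle z_s,b_j\rangle|^2. \tag{3.2}$$

Under $\mathbb P_0$, the first $s-1$ answers depend on $b$ only through $b_1,\dots,b_{s-1}$. Given these vectors and answers, each $b_j$ with $s\le j\le k$ is uniform on the unit sphere of a space of dimension $m-s\ge m/2$.

Let $z$ be determined by those answers, with $\|z\|\le1$. Then $\mathbb E_0|\langle z,b_j\rangle|^{2l}\le l!\,(2/m)^l$, and so

$$\mathbb E_0\exp\big(m|\langle z,b_j\rangle|^2/4\big)\le2.$$

The entropy inequality $\mathbb Ef\le K_{s-1}+\log\mathbb E_0e^f$ now yields

$$\mathbb E|\langle z,b_j\rangle|^2\le4(K_{s-1}+1)/m. \tag{3.3}$$

By (3.2) and (3.3),

$$K_{k-1}+1\le(1+8k/\tau^2)^{k-1},$$

a bound independent of $m$. Apply (3.3) with $s=j=k$ to the output divided by $2R$. It shows that $\mathbb E|\langle x,b_k\rangle|^2\to0$ as $m\to\infty$, uniformly over algorithms and seeds.

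For large $m$, with probability greater than $1/2$, the map $F$ is therefore admissible and (3.1) applies to the output. Averaging over the seed and selecting one admissible $F$ proves the theorem. ∎

**REMARK 3.2.** Taking $M=6\varepsilon$ shows that the order $(LR^2/\varepsilon)^2$ in (2.10) is the best possible dimension-free bound in terms of $L,R,\varepsilon$, with $\kappa=1/128$. The theorem does not determine the optimal dependence on $\varepsilon$ when $M$ is fixed and $\varepsilon\to0$.

## 4. Examples

The first three examples satisfy the new conditions. The last shows that three of the hypotheses cannot be dropped.

**EXAMPLE 4.1.** Consider $F(x)=x^3-0.49$, the test function of [1], on $\mathbb C$. Take $R=2$, $M=7.51$, $L=17$ and $\kappa=1/128$. Then $\rho<0.67$ and $|F''|<17$ on $D$. For $|x_0|\le1.9$,

$$e^{2\kappa}|F(x_0)|\le7.349\,e^{1/64}<M.$$

Algorithm 1.1 converges quadratically to one of the three cube roots from every point of this disc. The disc includes $x_0=0$, where $F'$ vanishes and the criteria of [1, 15] do not apply.

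**EXAMPLE 4.2.** On $\mathbb C^m$, let

$$F(x)=(x_1^2,\dots,x_m^2)+Ax+b,\qquad\|A\|\le1,\quad\|b\|\le\sqrt m.$$

Since $\|(x_j^2)\|\ge\|x\|^2/\sqrt m$, conditions $(\mathcal C)$ hold with $R=3\sqrt m$, $M=5\sqrt m$, $L=2$, $\kappa=1/128$ and $x_0=0$. The method converges for every such $A$ and $b$, whatever singularities occur. The root mean square residual is at most $\varepsilon$ after $O(m/\varepsilon^2)$ steps.

**EXAMPLE 4.3.** On complex $\ell^2$, let $F(x)=(x_j-x_j^2)_{j\ge1}$. Its derivative is the identity plus a compact operator, and $L=2$. Since

$$|t-t^2|\ge\tfrac12\min\{|t|,|1-t|\},$$

the residual is at least half the distance to the set of finitely supported sequences of zeros and ones. Those sequences have norms $0,1,\sqrt2,\dots$. Hence $(\mathcal C_1)$–$(\mathcal C_3)$ hold with $R=\sqrt{3/2}$ and $M=0.09$. All the coordinate vectors are zeros of $F$ in $U(R)$. Thus the conditions imply neither properness nor finiteness of the solution set.

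**EXAMPLE 4.4.** Each of the following quadratic maps satisfies $\|F(x)\|\to\infty$ as $\|x\|\to\infty$, and has no zero.

(a) *Real scalars.* Take $F(x)=x^2+1$ on $\mathbb R$.

(b) *A complex Banach space.* On $c_0$, take

$$F(x)=(1,\ x_2-x_1^2,\ x_3-x_2^2,\ \dots).$$

Every $F'(x)$ is the identity plus a compact operator. A coordinate of largest modulus shows that $\|F(x)\|\ge\|x\|^2-\|x\|$. The first coordinate of $F$ never vanishes.

(c) *The Fredholm condition at the starting point only.* Let $e_1$ be the first coordinate vector of complex $\ell^2$. Let $W:\ell^2\otimes\ell^2\to e_1^\perp$ be a linear isometry, and put

$$F(x)=x-e_1-W(x\otimes x).$$

Then $F'(0)=I$ and $\|F(x)\|\ge\|x\|^2-\|x\|-1$. A zero would satisfy $\|x\|^2=1+\|x\|^4$, which is impossible.

## References

[1] I. K. Argyros and S. George, *Expanding the applicability of Newton's method and of a robust modified Newton's method*, Appl. Math. (Warsaw), published online 2019.

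[2] V. Aurich, *Bounded analytic sets in Banach spaces*, Ann. Inst. Fourier (Grenoble) 36 (1986), no. 4, 229–243.

[3] R. E. Bank and D. J. Rose, *Global approximate Newton methods*, Numer. Math. 37 (1981), 279–295.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. 184 (2020), 71–120.

[5] E. M. Chirka, *Complex Analytic Sets*, Kluwer, Dordrecht, 1989.

[6] C. J. Earle and R. S. Hamilton, *A fixed point theorem for holomorphic mappings*, in: Proc. Sympos. Pure Math. 16, Amer. Math. Soc., 1970, 61–65.

[7] K. D. Elworthy and A. J. Tromba, *Degree theory on Banach manifolds*, in: Proc. Sympos. Pure Math. 18, Part 1, Amer. Math. Soc., 1970, 86–94.

[8] M. W. Hirsch and S. Smale, *On algorithms for solving $f(x)=0$*, Comm. Pure Appl. Math. 32 (1979), 281–312.

[9] S. Ji, J. Kollár and B. Shiffman, *A global Łojasiewicz inequality for algebraic varieties*, Trans. Amer. Math. Soc. 329 (1992), 813–818.

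[10] B. Kalantari, *The robust Newton method for polynomials and its polynomiography*, arXiv:2003.00372.

[11] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[12] A. Montanari and E. Subag, *On Smale's 17th problem over the reals*, arXiv:2405.01735.

[13] J. T. Schwartz, *Compact analytic mappings of B-spaces and a theorem of Jane Cronin*, Comm. Pure Appl. Math. 16 (1963), 253–260.

[14] M. Simchowitz, A. El Alaoui and B. Recht, *On the gap between strict-saddles and true convexity: an $\Omega(\log d)$ lower bound for eigenvector approximation*, arXiv:1704.04548.

[15] Z. Wang and X. Wu, *A semi-local convergence theorem for a robust revised Newton's method*, Comput. Math. Appl. 58 (2009), 1320–1327.

[16] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355.
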